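# Optimal post-selection for cyclic quantum causal models, with and without causal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic quantum causal models assign probabilities to networks of quantum operations that contain causal loops. In the framework of Ferradini, Gitton and Vilasini, one cuts enough edges to make the graph acyclic and restores each cut edge by post-selected teleportation. All such teleportation graphs give the same statistics, but each has its own success probability. This work asks whether some other protocol, using each causal mechanism once, can succeed more often. For quantum circuits the best teleportation graph is optimal, even if the order of operations is dynamical or coherently controlled. For general process matrices we determine the optimum exactly, as the reciprocal of a Lovász number, and find that it can be larger. We prove that it never exceeds the *sum* of the success probabilities of all teleportation graphs, and that this sum is asymptotically attained with arbitrarily many equal terms. Indefinite causal order can therefore make the success probabilities of alternative cuts add, and can do no better. The advantage can be exponential in the number of edges, already for qubits, but it is bounded independently of the dimensions. It vanishes on planar networks of qubit registers, and for networks of two-way links its absence characterises perfect graphs.

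## 1 Introduction

A quantum causal model places a system on each edge of a directed graph and an operation on each vertex. If the graph is acyclic, the model is a circuit and can be run. If it has cycles, there is no order in which to apply the operations, and the loops can only be simulated by post-selection [LMG+11].

Ferradini, Gitton and Vilasini [FGV25] built a general causal modelling framework on such simulations. They associate to a cyclic graph a family of acyclic *teleportation graphs*, one for each set of edges whose removal destroys all cycles. They prove that every member of the family gives the same post-selected distribution. They also show that post-selected teleportation of a $d$-dimensional system succeeds with probability at most $1/d^2$. This agrees with the optimum of Genkina, Chiribella and Hardy for one channel directed backwards in time [GCH12].

These optimality results concern one edge at a time. A protocol for a whole network has more freedom. It might encode several edges jointly, choose its cuts adaptively, or superpose different teleportation graphs. It might also dispense with causal order, as the process matrix framework allows [OCB12, CDPV13]. Process matrices are often viewed as the paradox-free part of post-selected time travel [AGB17], so one may wonder how much they help in simulating the rest. To our knowledge, the optimal success probability for a cyclic graph has not been considered in any of these settings.

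**Contributions.** We show that the success probability of any simulation is a factor fixed by the model times a constant fixed by the protocol, which we call its *efficiency*. Let $p_{\rm tp}(F)$ be the efficiency of the teleportation graph with cut edges $F$. Let $p_{\rm caus}$ and $p_{\rm proc}$ be the optimal efficiencies of causal protocols and of general processes. Our main result is

$$
\max_F\,p_{\rm tp}(F)\;=\;p_{\rm caus}(G)\;\le\;p_{\rm proc}(G)\;=\;\frac1{\vartheta(\mathsf C_G)}\;\le\;\sum_F p_{\rm tp}(F). \tag{1}
$$

Here $\vartheta$ is the Lovász number and $\mathsf C_G$ is an explicit undirected graph. The first inequality is an equality for large classes of graphs. For every $k\ge2$, there is a graph on which the second is asymptotically an equality and $p_{\rm proc}/p_{\rm caus}$ tends to $k$.

### 1.1 Structure of the paper

Section 2 presents the results through examples.

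- **Framework and causal protocols.** Section 3 defines simulation protocols. Section 4 proves that teleportation is optimal among the causal ones.
- **General processes.** Section 5 gives the exact optimum and the sum bound. Section 6 shows that the bound is tight and identifies graphs with no advantage.

Section 7 discusses earlier work and section 8 lists open questions. Proofs are in the appendices.

### 1.2 Notation

Throughout, $G=(V,E)$ is a finite directed graph without self-loops. Each edge $e$ carries a Hilbert space $\mathcal H_e$ of finite dimension $d_e$, which we regard as part of $G$. We set

$$
q_e=d_e^2,\qquad D=\prod_{e\in E}d_e,\qquad \mathcal H_S=\bigotimes_{e\in S}\mathcal H_e\quad(S\subseteq E).
$$

The sets of edges entering and leaving $v$ are $\mathrm{In}(v)$ and $\mathrm{Out}(v)$. A *feedback set* is a set of edges that meets every directed cycle. CP stands for completely positive, and a channel is a trace-preserving CP map.

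For a linear map $\mathcal M$ on the operator space $\mathcal L(\mathcal H_E)$, the self-cycle composition of [FGV25] is

$$
\mathrm{cycle}(\mathcal M)=\sum_{k,l}\langle k|\mathcal M(|k\rangle\langle l|)|l\rangle .
$$

This is the trace of $\mathcal M$ as a linear map.

Let $\Gamma=\prod_e\mathbb Z_{d_e}^2$, so $|\Gamma|=D^2$. The *support* of $z\in\Gamma$ is $\{e:z_e\ne0\}$. We write $\sigma_z=\bigotimes_e\sigma_{z_e}$ for the Weyl (generalised Pauli) operators. The relation $\sigma_z\sigma_w\sigma_z^\dagger=\chi_w(z)\sigma_w$ labels the characters $\chi_w$ of $\Gamma$ by $w\in\Gamma$. Each $\chi_w$ is a product over edges, and its factor at $e$ is non-trivial exactly when $w_e\neq0$. For a function $\pi$ on $\Gamma$, we put $\hat\pi(w)=\sum_z\pi(z)\chi_w(z)$.

## 2 Overview of the main results through examples

In this section all edges have dimension $d$, and $q=d^2$.

**A single loop.** On a directed cycle, teleporting one edge gives efficiency $1/q$. No process does better. The same reasoning applies to every planar graph: if the smallest feedback set has $\tau$ edges, the optimum is $q^{-\tau}$ with or without causal order (Theorem 16).

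**The pentagon network.** Take ten vertices $h^-,h^+$, with $h=1,\dots,5$ read modulo 5, and the fifteen edges

$$
e_h:\ h^-\to h^+,\qquad h^+\to(h+1)^-,\qquad h^+\to(h-1)^- .
$$

Each pair $e_h,e_{h+1}$ lies on a loop of length four. Breaking all loops takes three cuts, so causal protocols reach $q^{-3}$ and no more (Theorem 6).

Now leave all fifteen edges in place and apply a random Weyl operator $\sigma_{z_h}$ on each $e_h$. Let $\delta_h$ be $1$ if $z_h=0$ and $0$ otherwise, and draw the errors from

$$
\pi(z)=\frac{q\,\delta_1\delta_2\delta_4+q\,\delta_2\delta_3\delta_5+(\delta_2-\delta_1)(\delta_2-\delta_3)}{q^3(q+1)} . \tag{2}
$$

This correlated noise removes all paradoxes, in the sense that the noisy wiring is a valid process matrix (Lemmas 8 and 13). Post-selecting on $z=0$ recovers the original cyclic model, with efficiency

$$
\pi(0)=\frac{2}{q^2(q+1)} .
$$

For qubits this is $1/40$, compared with $1/64$ for the best causal protocol. For large $d$ it approaches $2q^{-3}$, the sum of the efficiencies of two optimal teleportation graphs.

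**The limit of the advantage.** Suppose that teleportation is attempted independently on every edge, each attempt succeeding with probability $1/q$. Theorem 10 says that no process has an efficiency above the probability that the successful edges form a feedback set. The sum in (1) is the union bound for this event.

## 3 Simulation framework

### 3.1 Models, processes and protocols

**Definition 1 (Model).** A model on $G$ assigns to each vertex $v$ a quantum instrument $\{\mathcal M^v_{x_v}\}$ from $\mathcal H_{\mathrm{In}(v)}$ to $\mathcal H_{\mathrm{Out}(v)}$. Let $\mathcal C_x=\bigotimes_v\mathcal M^v_{x_v}$, regarded as a map on $\mathcal L(\mathcal H_E)$. The model is *consistent* if $\sum_x\mathrm{cycle}(\mathcal C_x)>0$, and its distribution is then

$$
\Pr(x)_G=\frac{\mathrm{cycle}(\mathcal C_x)}{\sum_{x'}\mathrm{cycle}(\mathcal C_{x'})}. \tag{3}
$$

This is the probability rule of [FGV25]. In their terms, the edges of $G$ are quantum, and each vertex is unobserved with an observed child that records its outcome.

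A protocol knows $G$ and uses each instrument once, as a black box. The most general way of connecting the boxes without post-selection is a process.

**Definition 2 (Process).** A process is a CP map $\mathcal W$ on $\mathcal L(\mathcal H_E)$, taking the outputs of the boxes to their inputs, such that

$$
\mathrm{cycle}\Big(\mathcal W\circ\bigotimes_v\mathcal E_v\Big)=1 \tag{4}
$$

for all channels $\mathcal E_v$ from $\mathcal H_{\mathrm{In}(v)}$ to $\mathcal H_{\mathrm{Out}(v)}$.

The Choi operator of $\mathcal W$ is a process matrix in the sense of [OCB12]. The cyclic wiring itself is the identity map $\mathrm{id}$.

**Definition 3 (Simulation protocol).** A protocol is a pair of CP maps $(\mathcal W_\checkmark,\mathcal W_\times)$ whose sum is a process. It reports success together with the outcomes $x$ with probability $\mathrm{cycle}(\mathcal W_\checkmark\circ\mathcal C_x)$. It *simulates* $G$ if, for every consistent model, success has positive probability and the distribution of $x$ conditioned on success is (3).

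**Proposition 4 (Efficiency of a protocol).** A protocol simulates $G$ if and only if $\mathcal W_\checkmark=p\cdot\mathrm{id}$ for some $p>0$. Its success probability on a model is then $p\sum_x\mathrm{cycle}(\mathcal C_x)$.

We call $p$ the *efficiency*. A protocol with the largest efficiency is thus optimal for all models at once. We denote this largest efficiency by $p_{\rm proc}(G)$.

To define causal protocols, we recall the notion of a causal correlation [OG16, AGCB16]. Consider a correlation $P(b|a)$ between settings $a=(a_v)$ and outcomes $b=(b_v)$. For one party it is always causal. For several parties it is causal if

$$
P(b|a)=\sum_v\lambda_v\,P_v(b_v|a_v)\,P_{v,a_v,b_v}(b_{V\setminus v}|a_{V\setminus v}), \tag{5}
$$

where $\lambda$ is a probability distribution and each $P_{v,a_v,b_v}$ is causal.

**Definition 5 (Causal protocol).** A protocol is causal if the process $\mathcal W_\checkmark+\mathcal W_\times$ generates only causal correlations, even when the parties share an additional entangled state. The largest efficiency of a causal protocol is $p_{\rm caus}(G)$.

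Quantum circuits with fixed, classically controlled or quantum controlled order generate only causal correlations [WDAB21, PS21]. Such circuits can also distribute the additional state, so they all fall under Definition 5. This includes the quantum switch.

### 3.2 Example: teleportation graphs

The teleportation graphs of [FGV25] correspond to the feedback sets $F$. One runs the boxes in an order compatible with $E\setminus F$ and applies Bell post-selected teleportation on each edge of $F$. This is a circuit with a fixed order, and its efficiency is

$$
p_{\rm tp}(F)=\prod_{e\in F}q_e^{-1}.
$$

## 4 Optimality of teleportation among causal protocols

**Theorem 6 (Causal optimum).** For every $G$,

$$
p_{\rm caus}(G)=\max_{F\text{ feedback set}}p_{\rm tp}(F).
$$

Joint encodings, adaptive cuts and superpositions of teleportation graphs therefore give no improvement. The proof uses dense coding to turn a simulation into a strategy for a guessing game on $G$, and bounds the causal value of that game. It follows that any protocol which beats teleportation violates a causal inequality when assisted by entanglement.

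## 5 Mapping general protocols to correlated noise

### 5.1 The exact optimum

**Definition 7 (Closed sets and the confusion graph).** A set $S\subseteq E$ is *closed* if every vertex with an incoming edge in $S$ has an outgoing edge in $S$. The *confusion graph* $\mathsf C_G$ has vertex set $\Gamma$. Two elements are adjacent if the set of edges on which they differ is not closed.

Unions of directed cycles are closed, and so is the empty set. For a function $\pi\geq0$ on $\Gamma$, define the noisy wiring

$$
\mathcal N_\pi(X)=\sum_z\pi(z)\,\sigma_zX\sigma_z^\dagger .
$$

**Lemma 8 (Paradox-free noise).** The map $\mathcal N_\pi$ is a process if and only if $\pi$ is a probability distribution and $\hat\pi(w)=0$ for every $w\ne0$ with closed support.

We call such distributions *admissible*. They are exactly the Weyl noises after whose insertion every model on $G$ has the Markov property of [FGV25], meaning that the denominator of (3) equals one.

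We call a probability distribution $\mu$ on $\Gamma$ a *certificate* if it satisfies the complementary condition: $\hat\mu(w)=0$ whenever the support of $w$ is not closed.

**Theorem 9 (General optimum).** For every $G$,

$$
p_{\rm proc}(G)=\max_{\pi\text{ admissible}}\pi(0)=\Big(|\Gamma|\max_{\mu\text{ certificate}}\mu(0)\Big)^{-1}=\frac1{\vartheta(\mathsf C_G)} .
$$

This number is also the maximum of $\mathrm{cycle}(\mathcal W)/D^2$ over all processes $\mathcal W$.

The quantity $\mathrm{cycle}(\mathcal W)/D^2$ is the entanglement fidelity of $\mathcal W$ with the identity. Hence $p_{\rm proc}(G)$ also measures how closely a valid process can approximate the cyclic wiring without post-selection.

### 5.2 The sum bound

The confusion graph is exponentially large, and Theorem 9 does not by itself show how far $p_{\rm proc}$ can be from $p_{\rm caus}$. The next theorem does.

**Theorem 10 (Sum bound).** Let $R\subseteq E$ contain each edge $e$ independently with probability $1/q_e$. Then

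$$
p_{\rm proc}(G)\le\Pr(R\text{ is a feedback set})\le\sum_{F}p_{\rm tp}(F),
$$

where the sum may be restricted to the feedback sets that are minimal under inclusion.

The proof constructs a certificate. We draw a uniformly random element of $\Gamma$ with acyclic support, and then re-randomise every edge that directly follows an edge of that support.

**Corollary 11 (Dimension-independent advantage).** For all dimensions,

$$
\frac{p_{\rm proc}(G)}{p_{\rm caus}(G)}\le\min\big(2^{|E|},\,|V|!\big).
$$

If all edges have dimension $d$ and the smallest feedback set has $\tau$ edges, then

$$
d^{-2\tau}\le p_{\rm proc}(G)\le\binom{|E|}{\tau}d^{-2\tau}.
$$

On a fixed graph, indefinite causal order thus cannot change how the efficiency scales with the dimension.

## 6 Graphs with and without an advantage

### 6.1 Adding success probabilities

The pentagon network is an instance of the following construction.

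**Definition 12 (Two-way network).** Let $H$ be a simple undirected graph with vertex set $U$. The directed graph $G_H$ has vertices $h^-,h^+$ for $h\in U$. It has a *main edge* $e_h:h^-\to h^+$ for each $h$, and *link edges* $h^+\to h'^-$ and $h'^+\to h^-$ for each edge $\{h,h'\}$ of $H$.

For $J\subseteq U$, let $q_J=\prod_{h\in J}q_{e_h}$. Let $\delta_J(z)$ be the indicator that $z_{e_h}=0$ for all $h\in J$. The main edges outside $J$ form a feedback set exactly when $J$ is independent in $H$, and the corresponding efficiency is $q_J/q_U$.

**Lemma 13 (Construction of admissible noise).** Let $K_1,\dots,K_k\subseteq U$ be edges of $H$. For each $i$, let $I_i$ be an independent set that is disjoint from $K_i$ and has no neighbour in $K_i$. Let $J_1,\dots,J_m$ be independent sets such that $\sum_i\delta_{K_i}\le\sum_j\delta_{J_j}$ pointwise. Then

$$
p_{\rm proc}(G_H)\ \ge\ \frac{\sum_iq_{I_i}}{q_U\sum_j q_{J_j}^{-1}} .
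$$

For the pentagon, take $K_1=\{1,2\}$, $K_2=\{2,3\}$, $I_1=\{4\}$, $I_2=\{5\}$, $J_1=\{2\}$ and $J_2=\{1,3\}$. The required inequality is $(\delta_2-\delta_1)(\delta_2-\delta_3)\ge0$, and the noise constructed in the proof is (2). Other choices add any number of terms.

**Theorem 14 (Tightness of the sum bound).** For every $k\ge2$ there are a graph $G$ with $4k+2$ vertices and a sequence of edge dimensions along which

$$
\frac{p_{\rm proc}(G)}{\sum_Fp_{\rm tp}(F)}\to1
\qquad\text{and}\qquad
\frac{p_{\rm proc}(G)}{p_{\rm caus}(G)}\to k .
$$

Here the sum runs over all feedback sets.

Large advantages do not require large dimensions.

**Corollary 15 (Exponential advantage for qubits).** For $n$ disjoint pentagon networks with qubit edges, $p_{\rm caus}=64^{-n}$ and $p_{\rm proc}\ge40^{-n}$. The supremum of $p_{\rm proc}/p_{\rm caus}$ over all graphs with at most $m$ edges and all dimensions is therefore $2^{\Theta(m)}$.

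### 6.2 Planar and perfect graphs

Recall that an undirected graph is *perfect* if, in every induced subgraph, the chromatic number equals the size of the largest clique.

**Theorem 16 (Absence of an advantage).**

1. If $G$ is planar and all $d_e$ are powers of one integer, then $p_{\rm proc}(G)=p_{\rm caus}(G)$.
2. Fix $d\ge2$ and give all edges dimension $d$. An undirected graph $H$ is perfect if and only if $p_{\rm proc}(G_{H'})=p_{\rm caus}(G_{H'})$ for every induced subgraph $H'$ of $H$.

Planarity is not necessary. The two-way network of a triangle is an orientation of $K_{3,3}$, and it has no advantage by part 2.

## 7 Overview of relationships to earlier work

1. **Channels to the past.** Genkina, Chiribella and Hardy [GCH12] optimise the simulation of one channel from a given future to a given past. Their symmetry argument and their bounds from communication games are precursors of the proofs of Theorems 9 and 6. In a network, which edges point backwards is itself part of the optimisation.

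2. **Post-selected simulation of processes.** Circuits with post-selection can simulate every process matrix, with explicit success probabilities [AGB17, MPL+18]. There the process is the target, whereas here it is the resource.

3. **Valid processes and duality.** Lemma 8 specialises the known characterisation of the terms allowed in a process matrix [OCB12, OG16]. A Fourier form for deterministic classical processes appears in [DLB+26]. Making a loop consistent through correlated bit flips goes back to Baumeler, Feix and Wolf [BFW14]. The duality in Theorem 9 is a symmetric instance of the duality between processes and non-signalling channels [CE16].

4. **Causal games.** The game used for Theorem 6 is a graph version of "guess your neighbour's input" [ABB+10, BAF+16].

5. **Network coding.** The graph $\mathsf C_G$ is a confusion graph, or guessing graph, as studied in index and network coding [AHL+08, GR11]. The relevant instance has one player per edge $(u,v)$, who sees the edges leaving $v$. The cycle and clique codes used for Theorem 16 are standard in that subject [GR11, CM11]. The reduction of $\vartheta$ to a linear program under translation symmetry is due to Schrijver [Sch79].

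## 8 Discussion and outlook

Teleportation graphs determine the cost of simulating a cyclic model in two ways. Their largest efficiency is the causal optimum, and their total efficiency is a tight bound for all processes. Several questions remain.

- **Unitary processes.** Our protocols with an advantage are random mixtures of paradoxical wirings, and we make no claim that they can be physically realised. We do not know whether a process with a unitary extension can exceed $p_{\rm caus}$. If none can, Theorem 6 gives a family of tests for the absence of such an extension.

- **Advantage per cut edge.** For equal dimensions, Corollary 15 gives an advantage exponential in the number $\tau$ of cuts, while Corollary 11 allows up to $\binom{|E|}{\tau}$. Is the advantage at most $C^\tau$ for a universal constant $C$?

- **Other access to the mechanisms.** We have considered arbitrary quantum instruments, each used once. Promising that some mechanisms are classical, or allowing several uses of each, leads to different optimisation problems.

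## A Proofs of sections 3 and 4

Let $\mathcal D_v$ be the channel at $v$ that discards its input and prepares the maximally mixed state. The product $\mathcal D=\bigotimes_v\mathcal D_v$ satisfies $\mathrm{cycle}(\mathcal D)=1$.

**Proof of Proposition 4.** The "if" direction and the formula for the success probability are immediate.

Conversely, suppose the protocol simulates $G$, and let $\mathcal M_v$ be arbitrary CP maps. For small $\varepsilon>0$, the maps $\varepsilon\mathcal M_v$ and $\varepsilon\mathcal D_v$ are two outcomes of one instrument at $v$. The resulting model is consistent, because $\mathrm{cycle}(\mathcal D)=1$. Hence there is $p>0$ such that

$$
\mathrm{cycle}(\mathcal W_\checkmark\circ\mathcal C_x)=p\,\mathrm{cycle}(\mathcal C_x)\quad\text{for all }x .
$$

The outcome with $\varepsilon\mathcal D_v$ at every vertex gives $p=\mathrm{cycle}(\mathcal W_\checkmark\circ\mathcal D)$, which does not depend on the $\mathcal M_v$. The outcome with $\varepsilon\mathcal M_v$ at every vertex gives

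$$
\mathrm{cycle}\Big((\mathcal W_\checkmark-p\,\mathrm{id})\circ\bigotimes_v\mathcal M_v\Big)=0 .
$$

These products span all linear maps on $\mathcal L(\mathcal H_E)$, and the trace pairing is non-degenerate. So $\mathcal W_\checkmark=p\,\mathrm{id}$. ∎

**Proof of Theorem 6.** Let $r(G)=\max_Fp_{\rm tp}(F)$. Section 3.2 shows that $p_{\rm caus}(G)\ge r(G)$.

For the converse, consider the following game. An element $a\in\Gamma$ is drawn uniformly. Party $v$ receives $a_{\mathrm{Out}(v)}$ as its setting, and its outcome determines a guess for $a_{\mathrm{In}(v)}$. The parties win if every guess is correct.

*A protocol of efficiency $p$ allows the parties to win with probability at least $p$.* For each edge $e=(u,v)$, let $u$ and $v$ share a maximally entangled state $|\Phi\rangle$ of local dimension $d_e$. Party $u$ applies $\sigma_{a_e}$ to its half and emits that half as its output on $e$. Party $v$ measures its input on $e$ together with its own half, in the orthonormal basis $(\sigma_{b_e}\otimes\mathbb 1)|\Phi\rangle$, and guesses $b_e$.

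Under the identity wiring, the guesses $b$ have weight $\prod_e|\langle\Phi|\sigma_{b_e}^\dagger\sigma_{a_e}\otimes\mathbb 1|\Phi\rangle|^2=\delta_{a,b}$. The branch $\mathcal W_\checkmark=p\,\mathrm{id}$ therefore contributes $p$ to the winning probability. The branch $\mathcal W_\times$ contributes a non-negative amount.

*A causal correlation wins with probability at most $r(G)$.* We use induction on $|V|$. With one vertex there are no edges, and $r(G)=1$. Otherwise, by linearity it suffices to treat one term of (5), with first party $v$.

Condition on the setting and outcome of $v$. All $a_e$ with $e\notin\mathrm{Out}(v)$ remain independent and uniform. Thus $v$ guesses correctly with probability $\prod_{e\in\mathrm{In}(v)}q_e^{-1}$.

Condition on this event too. It fixes some components of the settings of the other parties, which leaves their correlation causal. Those parties must still win the game on $G-v$, whose labels remain uniform. By induction, the overall winning probability is at most

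$$
r(G-v)\prod_{e\in\mathrm{In}(v)}q_e^{-1}.
$$

This is at most $r(G)$, because adding $\mathrm{In}(v)$ to a feedback set of $G-v$ gives a feedback set of $G$. ∎

## B Proofs of section 5

**Proof of Lemma 8.** Write $\sigma_{w,S}=\bigotimes_{e\in S}\sigma_{w_e}$. The operators $\sigma_w/\sqrt D$ form an orthonormal basis, and $\mathcal N_\pi(\sigma_w)=\hat\pi(w)\sigma_w$. Taking the trace in this basis gives

$$
\mathrm{cycle}\Big(\mathcal N_\pi\circ\bigotimes_v\mathcal E_v\Big)=\frac1D\sum_w\hat\pi(w)\prod_v\mathrm{Tr}\big[\sigma_{w,\mathrm{Out}(v)}^\dagger\,\mathcal E_v(\sigma_{w,\mathrm{In}(v)})\big]. \tag{6}
$$

For channels $\mathcal E_v$, the term $w=0$ equals $\hat\pi(0)$. If the support of $w$ is not closed, then at some $v$ the operator $\sigma_{w,\mathrm{Out}(v)}$ is the identity and $\sigma_{w,\mathrm{In}(v)}$ is traceless. The factor at $v$ then vanishes. This proves the "if" direction.

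Conversely, suppose that $\mathcal N_\pi$ is a process. Choosing $\mathcal E_v=\mathcal D_v$ gives $\hat\pi(0)=1$.

Every trace-preserving linear map at $v$ is a complex affine combination of channels. Indeed, it has the form $\mathcal D_v+\mathcal A+i\mathcal B$, where $\mathcal A$ and $\mathcal B$ preserve Hermiticity and have traceless outputs, and $\mathcal D_v+\varepsilon\mathcal A$ and $\mathcal D_v+\varepsilon\mathcal B$ are channels for small $\varepsilon$. By multilinearity, (4) therefore holds for all trace-preserving linear maps $\mathcal E_v$.

Fix $w\ne0$ with closed support, and define

$$
\mathcal T_v(X)=\mathrm{Tr}\big[\sigma_{w,\mathrm{In}(v)}^\dagger X\big]\,\sigma_{w,\mathrm{Out}(v)} .
$$

Let $V_w\ne\emptyset$ be the set of vertices with an outgoing edge in the support of $w$.

- For $v\in V_w$, take $\mathcal E_v=\mathcal D_v+s_v\mathcal T_v$. This preserves the trace for every $s_v\in\mathbb C$.
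- For $v\notin V_w$, take $\mathcal E_v=\mathcal D_v$. By closedness, $w$ vanishes on all edges at $v$, so $\mathcal D_v$ is a positive multiple of $\mathcal T_v$.

The left side of (4) is a constant polynomial in the $s_v$. Its coefficient of $\prod_{v\in V_w}s_v$ is a positive multiple of

$$
\mathrm{cycle}\Big(\mathcal N_\pi\circ\bigotimes_v\mathcal T_v\Big)=\mathrm{Tr}\big[\sigma_w^\dagger\mathcal N_\pi(\sigma_w)\big]=D\,\hat\pi(w).
$$

Hence $\hat\pi(w)=0$. ∎

**Proof of Theorem 9.**

*Step 1: reduction to noise.* If $\pi$ is admissible, then $\mathcal W_\checkmark=\pi(0)\,\mathrm{id}$ and $\mathcal W_\times=\mathcal N_\pi-\mathcal W_\checkmark$ form a protocol. So $p_{\rm proc}\ge\pi(0)$.

Conversely, let $\mathcal W$ be a process with Kraus operators $A_j=\sum_z\kappa_{jz}\sigma_z$. Let $\mathcal S_z$ denote conjugation by $\sigma_z$. The map $\mathcal S_z^{-1}\circ\mathcal W\circ\mathcal S_z$ is again a process, because the trace is cyclic and $\mathcal S_z\circ(\bigotimes_v\mathcal E_v)\circ\mathcal S_z^{-1}$ is a product of channels.

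By orthogonality of characters, the average of these processes over $z$ is $\mathcal N_\pi$ with $\pi(z)=\sum_j|\kappa_{jz}|^2$. By Lemma 8, $\pi$ is admissible. Moreover,

$$
\mathrm{cycle}(\mathcal W)=\sum_j|\mathrm{Tr}A_j|^2=D^2\pi(0).
$$

The same Kraus formula shows that $\mathrm{cycle}$ is non-negative on CP maps. If $\mathcal W-p\,\mathrm{id}$ is CP, it follows that $\pi(0)\ge p$. This proves the first equality and the statement about fidelity.

*Step 2: duality.* Let $\pi$ be admissible and $\mu$ a certificate. Their Fourier transforms are both non-zero only at $w=0$. Parseval's identity gives

$$
\pi(0)\mu(0)\le\sum_z\pi(z)\mu(z)=\frac1{|\Gamma|}\sum_w\hat\pi(w)\overline{\hat\mu(w)}=\frac1{|\Gamma|}. \tag{7}
$$

To see that equality is attained, let $L$ be the space of real functions in the span of the characters $\chi_w$ with non-empty closed support. The admissible distributions are the probability vectors orthogonal to $L$, and the uniform distribution is one of them.

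By linear programming duality, $p=\max\pi(0)$ is the least number for which some $g\in L$ satisfies $p+g\ge0$ everywhere and $p+g(0)\ge1$. For this $g$, the function $\mu=(p+g)/(p|\Gamma|)$ is a certificate with $\mu(0)\ge1/(p|\Gamma|)$.

*Step 3: the Lovász number.* By [Lov79], $\vartheta(\mathsf C_G)$ is the largest sum of entries of a positive semidefinite matrix $B$ that has trace one and vanishes on adjacent pairs. Allowing Hermitian $B$ does not change the value, since one can take the real part.

The graph is translation invariant, so by averaging we may assume that $B_{ww'}=f(w-w')/|\Gamma|$. Such a matrix is positive semidefinite with trace one exactly when $f=\hat\mu$ for a probability distribution $\mu$. It vanishes on adjacent pairs exactly when $\mu$ is a certificate. Its sum of entries is $\sum_w\hat\mu(w)=|\Gamma|\mu(0)$. ∎

**Proof of Theorem 10.** Let $Y\subseteq\Gamma$ consist of the elements whose support contains no directed cycle. Draw $y$ uniformly from $Y$ and, independently, $r$ uniformly from $\Gamma$. Call an edge $(u,v)$ *covered* if $y$ is non-zero on some edge entering $u$. Define

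$$
z_e=\begin{cases}r_e&\text{if }e\text{ is covered},\\ y_e&\text{otherwise},\end{cases}
$$

and let $\mu$ be the distribution of $z$. We claim that $\mu$ is a certificate.

Suppose that the support of $w$ is not closed. Then it contains an edge $e=(u,v)$ and no edge of $\mathrm{Out}(v)$. Condition on $y_f$ and $r_f$ for all $f\ne e$.

The value of $y_e$ can affect whether $f$ is covered only if $f\in\mathrm{Out}(v)$. So the conditioning determines $z_f$ for every $f\neq e$ in the support of $w$. Since $e$ is not a self-loop, it also determines whether $e$ is covered. There are two cases.

- If $e$ is covered, then $z_e=r_e$ is uniform.
- If $e$ is not covered, then no edge in the support of $y$ enters $u$. Adding $e$ to that support cannot create a cycle. Every value of $y_e$ thus gives an element of $Y$, so $z_e=y_e$ is uniform.

In both cases the conditional mean of $\chi_w(z)$ is zero, because the factor of $\chi_w$ at $e$ is non-trivial. Hence $\hat\mu(w)=0$, as claimed.

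If $y=0$, no edge is covered and $z=0$. So $\mu(0)\ge1/|Y|$, and Theorem 9 gives

$$
p_{\rm proc}(G)\le\frac{|Y|}{|\Gamma|}.
$$

The set of edges on which a uniform element of $\Gamma$ vanishes is distributed as $R$. The element lies in $Y$ exactly when this set is a feedback set. This proves the first inequality. The second is the union bound, since every feedback set contains a minimal one and $\Pr(F\subseteq R)=p_{\rm tp}(F)$. ∎

**Proof of Corollary 11.** By Theorems 6 and 10, the ratio is at most the number of minimal feedback sets, which is at most $2^{|E|}$. Each minimal feedback set $F$ is the set of backward edges for a topological order of $(V,E\setminus F)$, so there are also at most $|V|!$ of them. For the last claim, $R$ can be a feedback set only if it contains one of the $\binom{|E|}{\tau}$ sets of $\tau$ edges. ∎

## C Proofs of section 6

**Proof of Lemma 13.** We place noise on the main edges only and identify these edges with $U$. On their labels, define

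$$
f=\sum_i\delta_{K_i}\,(q_{I_i}\delta_{I_i}-1)+\sum_j\delta_{J_j}.
$$

By hypothesis, $f\ge\sum_iq_{I_i}\delta_{K_i}\delta_{I_i}$. So $f\ge0$ and $f(0)\ge\sum_iq_{I_i}$.

For any $J\subseteq U$, the function $q_J\delta_J$ is the sum of all characters with support in $J$. Consequently:

- Every character in the $i$-th term of the first sum has a support that lies in $K_i\cup I_i$ and meets $I_i$.
- Every character in the second sum has independent support.

The support of every non-trivial character occurring in $f$ therefore induces a subgraph of $H$ with an isolated vertex. Only the second sum contains the trivial character, so the mean of $f$ is $\sum_jq_{J_j}^{-1}$.

Let $\pi$ be the distribution on $\Gamma$ that gives all link edges the label zero and distributes the main labels as $f/(q_U\sum_jq_{J_j}^{-1})$. Then $\hat\pi(w)$ depends only on the main components of $w$.

Let $S$ be a non-empty closed set in $G_H$. If $S$ contains a link edge entering $h^-$, it contains $e_h$. If it contains $e_h$, it contains a link edge leaving $h^+$, and hence $e_{h'}$ for some neighbour $h'$ of $h$. So the main edges of $S$ induce a non-empty subgraph of $H$ with no isolated vertex.

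It follows that $\hat\pi(w)=0$ for every $w$ with support $S$. Thus $\pi$ is admissible, and Theorem 9 gives the bound. ∎

**Proof of Theorem 14.** Let $H$ have vertices $c,l_1,\dots,l_k,s_1,\dots,s_k$. Its edges are $\{c,l_i\}$ for all $i$, and $\{s_i,s_j\}$ and $\{s_i,l_j\}$ for all $i\ne j$. For $k=2$ this is the pentagon. The maximal independent sets of $H$ are

$$
\{c,s_i\},\qquad\{l_i,s_i\},\qquad\{l_1,\dots,l_k\}.
$$

Take $G=G_H$. Give the main edges of $c$, $l_i$ and $s_i$ the dimensions $d^3$, $d^2$ and $d^{2k}$, respectively. Give each link edge a dimension equal to the product of all main dimensions. Put $t=d^2$.

For the three types of maximal independent set $J$, the value of $q_J$ is $t^{2k+3}$, $t^{2k+2}$ and $t^{2k}$, respectively. A feedback set containing a link edge has efficiency at most $1/q_U$.

Hence exactly $k$ feedback sets have the largest efficiency, $p_{\rm caus}=t^{2k+3}/q_U$, and all others have efficiency at most $p_{\rm caus}/t$. The number of feedback sets does not depend on $d$, so

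$$
\sum_Fp_{\rm tp}(F)=\big(k+O(1/t)\big)\,p_{\rm caus}. \tag{8}
$$

Apply Lemma 13 with $K_i=\{c,l_i\}$ and $I_i=\{s_i\}$. For the sets $J_j$, take $\{c\}$ and all pairs $\{l_i,l_{i'}\}$. With $\ell=\sum_i\delta_{\{l_i\}}$, the required inequality reads

$$
\delta_{\{c\}}\,\ell\le\delta_{\{c\}}+\binom{\ell}{2}.
$$

It holds because $\ell\le1+\binom{\ell}{2}$ for all integers $\ell\ge0$. We obtain

$$
p_{\rm proc}\ \ge\ \frac{k\,t^{2k}}{q_U\big(t^{-3}+\binom k2t^{-4}\big)}=\frac{k}{1+\binom k2/t}\;p_{\rm caus}.
$$

Together with (8) and Theorem 10, this gives both limits as $d\to\infty$. ∎

The remaining proofs use the following observation. In a feedback set of $G_H$, any link edge can be replaced by the main edge that follows it. So if all edges have dimension $d$ and $q=d^2$, Theorem 6 gives

$$
p_{\rm caus}(G_H)=q^{\alpha(H)-|U|}, \tag{9}
$$

where $\alpha$ is the independence number.

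**Proof of Corollary 15.** Equation (9) with $q=4$ gives $p_{\rm caus}=64^{-n}$. A non-empty closed set restricts to a non-empty closed set in some component. The product of $n$ copies of (2) is therefore admissible, and its value at zero is $40^{-n}$. The graph has $15n$ edges and an advantage of at least $(8/5)^n$. Corollary 11 supplies the exponential upper bound. ∎

**Proof of Theorem 16.** The Lovász number is at least the independence number [Lov79]. By Theorem 9, every independent set $\Lambda$ of $\mathsf C_G$ thus gives $p_{\rm proc}(G)\le1/|\Lambda|$. Adjacency in $\mathsf C_G$ depends only on which labels differ, so we may label edge $e$ with any alphabet of size $q_e$.

*Part 1.* Let $d_e=b^{k_e}$, and let $\tau$ be the minimum of $\sum_{e\in F}k_e$ over feedback sets $F$. Then $p_{\rm caus}=b^{-2\tau}$.

We use the planar form of the Lucchesi–Younger theorem [LY78]: in a planar directed multigraph, the minimum size of a feedback set equals the maximum number of edge-disjoint directed cycles. Replacing each $e$ by $k_e$ parallel edges, we obtain $\tau$ directed cycles of $G$, with repetitions allowed, that use each edge $e$ at most $k_e$ times.

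Label $e$ by strings of $k_e$ symbols from an alphabet of size $b^2$. Give each cycle its own position on each of its edges. Choose one symbol per cycle, write it in all positions of that cycle, and fill the unused positions with a fixed symbol.

This produces $b^{2\tau}$ labellings. Any two differ exactly on a union of cycles, which is closed. They form an independent set, so $p_{\rm proc}\le b^{-2\tau}$.

*Part 2, perfect graphs.* Induced subgraphs of perfect graphs are perfect, so it suffices to treat $H$ itself. The complement of a perfect graph is perfect [Lov72], so $U$ can be partitioned into $\alpha(H)$ cliques.

Use labels in $\mathbb Z_q$. Let $\Lambda$ consist of the labellings in which the main labels sum to zero on each clique, and each link edge entering $h^-$ has the same label as $e_h$. This is a group of size $q^{|U|-\alpha(H)}$. Each of its elements has closed support:

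- If a link edge entering $h^-$ has a non-zero label, so does $e_h$.
- If $e_h$ has a non-zero label, so does $e_{h'}$ for another $h'$ in its clique, and hence so does the link edge $h^+\to h'^-$.

Thus $\Lambda$ is independent, and (9) gives $p_{\rm proc}=p_{\rm caus}$.

*Part 2, imperfect graphs.* By the strong perfect graph theorem [CRST06], an imperfect graph has an induced subgraph $H'$ that is a cycle of odd length $n\ge5$ or the complement of such a cycle. Number the vertices along the cycle by $\mathbb Z_n$, and put $\alpha=\alpha(H')$.

We choose a path $h_0,\dots,h_k$ in $H'$ with distinct, non-adjacent ends. For each of its edges $K_i=\{h_{i-1},h_i\}$, we choose a set $I_i$ of size $\alpha-1$ as in Lemma 13.

- For the cycle, $\alpha=(n-1)/2$. Take the path $0,1,2$. Removing $K_i$ and its neighbours leaves a path on $n-4$ vertices, which has an independent set $I_i$ of size $(n-3)/2$.
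- For the complement, $\alpha=2$. Take $k=(n-1)/2$, $h_i=2i$ and $I_i=\{2i-1\}$.

Writing $\delta_i$ for $\delta_{\{h_i\}}$, we have

$$
\sum_{i=1}^k\delta_{i-1}\delta_i\ \le\ \sum_{i=1}^{k-1}\delta_i+\delta_0\delta_k .
$$

Indeed, if all $\delta_i$ equal one, both sides equal $k$. Otherwise, choose $j$ with $\delta_j=0$ and bound each product on the left by the factor whose index is nearer to $j$.

Lemma 13 therefore applies, with the interior vertices as singletons and the pair $\{h_0,h_k\}$ as the sets $J_j$. Together with (9), it gives

$$
p_{\rm proc}(G_{H'})\ \ge\ \frac{k\,q^{\alpha-1}}{q^n\big((k-1)q^{-1}+q^{-2}\big)}=\frac{k}{k-1+1/q}\;p_{\rm caus}(G_{H'})\ >\ p_{\rm caus}(G_{H'}).
$$

∎
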